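# Sharp Noise Thresholds for Stochastic Dimension-reduced Second-order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy optimization method DR-SOPO minimizes a sampled quadratic model over the plane spanned by the gradient and the previous step. With exact derivatives on a quadratic of condition number $\kappa$, it is the conjugate gradient method and gains a constant factor in $O(\sqrt\kappa)$ iterations. We determine how much estimation error this acceleration survives. The threshold is $\Theta(1/\kappa)$ times the gradient error that a full Newton step tolerates. Below the threshold the accelerated rate persists, without restarts or a subspace Hessian assumption. A constant factor above it, the method can need $\Omega(\kappa)$ iterations, already with three parameters. Unbiased noise has the same threshold up to a logarithm, so in the worst case acceleration requires gradient batches $\widetilde\Theta(\kappa^2)$ times as large as Newton's. We also show that acceleration can be lost with exact derivatives, by regularizing the subproblem with $O(\kappa^{-1}\log\kappa)$ times the smallest curvature.

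## 1 Introduction

Second-order methods for policy optimization must estimate curvature from trajectories and then solve a model problem in the parameter space. Liu, Xie, Deng, Ge and Ye [1] reduce the cost of the second task. Their method DR-SOPO, a stochastic version of DRSOM [2], solves the trust-region problem only on the span of the sampled gradient and the last step.

The analysis in [1] assumes that the Hessian nearly maps each step back into this plane (their Assumption 3.5). The planar step then behaves like a full Newton step, and Newton's batch sizes suffice. Without that assumption there is still a reason to use the plane: on a convex quadratic with exact derivatives, the iteration is the conjugate gradient (CG) method [3]. This leads to our question.

> How accurate must the sampled derivatives be for the two-dimensional subproblem to be faster than gradient descent?

We answer it for the quadratic model at a nondegenerate minimizer. Let $\mu$ be the smallest curvature, $\kappa$ the condition number and $\epsilon$ the target optimality gap. A Newton step tolerates gradient errors of order $\sqrt{\mu\epsilon}$. Our contributions are as follows.

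- We prove that DR-SOPO keeps the accelerated rate under gradient errors of order $\sqrt{\mu\epsilon}/\kappa$. The errors may be biased and may occur at every iteration. Only their conditional first moments are bounded, and the Hessian may also be sampled.
- We prove that this order is sharp. Errors larger by a constant factor can force $\Omega(\kappa)$ iterations, the complexity of gradient descent. Unbiased noise does the same with an extra factor $\log\kappa$, and this noise arises from the policy gradient estimator on a one-step problem.
- We show that the radius-free subproblem used in the experiments of [1] can lose acceleration without any sampling. A fixed multiplier of order $\mu\log\kappa/\kappa$ is enough.

**Table 1.** Iterations needed to reduce the gap from $6\epsilon$ to $\epsilon$. Lower bounds are worst-case.

| Method | Gradient error $/\sqrt{\mu\epsilon}$ | Hessian error $/\mu$ | Iterations |
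|---|---|---|---|
| Newton | $c$ | $c$ | $1$ |
| Accelerated SGD [12] | $\kappa^{1/4}$, unbiased | not used | $O(\sqrt\kappa)$ |
| DR-SOPO, Theorem 3.3 | $c/\kappa$ | $c/\kappa$ | $O(\sqrt\kappa)$ |
| DR-SOPO, Theorem 4.4 | $C/\kappa$ | $0$ | $\Omega(\kappa)$ |
| DR-SOPO, Theorem 4.4 | $C\log\kappa/\kappa$, unbiased | $0$ | $\Omega(\kappa)$ |
| DR-SOPO, Theorem 5.1 | $0$ | $C\log\kappa/\kappa$ | $\Omega(\kappa)$ |

### 1.1 More on Related Work

**Perturbed conjugate gradients.** Crowder and Wolfe [4] and Powell [5] showed that a wrong initial direction can reduce CG from finite termination to linear convergence. Greenbaum [6] and Musco, Musco and Sidford [7] proved stability of the Lanczos recurrence under sufficiently small rounding errors. Gutknecht and Strakoš [8] showed that algebraically equivalent recurrences can amplify errors very differently, which is the closest precedent for our mechanism. Inexact preconditioning is studied in [9, 10]. There the search direction is perturbed but the residual is exact, and large perturbations can reduce CG to the rate of steepest descent. Non-accelerated behavior of nonlinear CG on general convex functions is studied in [11]. To our knowledge, no earlier work gives matching bounds on the error tolerance of the planar subproblem.

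**Acceleration with noise.** Methods with prescribed momentum are well understood under inexact or sampled gradients [12, 13, 14]. Table 1 shows that they can tolerate far more noise, so the sensitivity found here belongs to the subproblem. Our lower bounds concern this particular method, unlike the oracle lower bounds of [15, 16]. From [15] we borrow the device of using rare large values to make an oracle unbiased.

**Paper structure.** Section 2 derives a formula for the step. Sections 3 and 4 give the upper and lower bounds, Section 5 treats the radius-free subproblem, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, and $\|v\|_A^2=\langle v,Av\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$.

We consider
$$J(\theta)=J^*+\tfrac12\|\theta-\theta^*\|_A^2,\qquad \mu I\preceq A\preceq\kappa\mu I .$$
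Put $\Delta_J=J(\theta_0)-J^*$, $R=\sqrt{2\Delta_J/\mu}$ and $T_\epsilon=\min\{t:J(\theta_t)-J^*\le\epsilon\}$.

Given a gradient estimate $g_t$ and a symmetric Hessian estimate $H_t$, DR-SOPO starts from $d_0=0$ and sets $\theta_{t+1}=\theta_t+d_{t+1}$, where
$$d_{t+1}\in\arg\min\Big\{\langle g_t,d\rangle+\tfrac12\langle d,H_td\rangle:\ d\in\operatorname{span}\{g_t,d_t\},\ \|d\|\le\Delta\Big\}.\tag{1}$$
We take $\Delta\ge2R$, so that slow progress cannot be blamed on the radius. The constraint will be inactive along all the trajectories we analyze.

Write
$$e_t=\theta^*-\theta_t,\qquad r_t=Ae_t,\qquad f_t=\|e_t\|_A^2=2(J(\theta_t)-J^*),$$
$$u_t=-g_t=r_t+\xi_t,\qquad H_t=A+E_t.$$
After an unconstrained step, the model predicts the residual $\tilde u_t=u_{t-1}-H_{t-1}d_t$. Optimality in (1) gives
$$\tilde u_t\perp u_{t-1},\ d_{t-1},\ d_t,\qquad \eta_t:=u_t-\tilde u_t=\xi_t-\xi_{t-1}+E_{t-1}d_t.\tag{2}$$

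**Lemma 2.1 (Step formula).** Write $u,d,H$ for $u_t,d_t,H_t$, and suppose that $H\succ0$ and $u,d\ne0$. Define
$$\hat y=\frac d{\|d\|_H^2},\qquad \varphi=\langle u,\hat y\rangle,\qquad \omega=-\frac{\langle u,Hd\rangle}{\|u\|^2},\qquad p=\omega\hat y+\frac u{\|u\|^2},$$
$$\rho=\|d\|_H^2\|p\|_H^2,\qquad N=(1+\omega\varphi)^2+\varphi^2\rho .$$
Then
$$\langle p,Hd\rangle=0,\qquad \|p\|_H^2=\frac{\|u\|_H^2}{\|u\|^4}-\frac{\omega^2}{\|d\|_H^2}.\tag{3}$$
If $1+\omega\varphi\neq0$, the unconstrained minimizer $s$ of (1) satisfies
$$\|s\|_H^2=\frac N{\|p\|_H^2},\qquad \frac s{\|s\|_H^2}=\frac{(1+\omega\varphi)p+\varphi\rho\,\hat y}{N}.\tag{4}$$
If the previous step was unconstrained, then
$$\varphi=\langle\eta_t,\hat y\rangle,\qquad \omega=1-\frac{\langle\eta_t,u_t+u_{t-1}\rangle+\langle u_t,(H_t-H_{t-1})d_t\rangle}{\|u_t\|^2}.\tag{5}$$
For $d=0$, formula (4) holds with $\hat y=0$ and $\varphi=\rho=0$.

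With exact data we have $\varphi=0$ and $\omega=1$, and (4) is the CG recurrence. The term $\varphi\rho\hat y$ drives our results. The factor $\rho$ is roughly the ratio of the last decrease to the next one, and it can be of order $\kappa$. A tiny correction along the old direction can therefore dominate a short step and replace the momentum.

## 3 Acceleration below the Threshold

### 3.1 Error model

Let $\mathbb E_t$ denote expectation conditioned on everything that precedes the sampling at iteration $t$.

**Assumption 3.1.** Whenever $J(\theta_t)\le J(\theta_0)$, we have $\mathbb E_t\|\xi_t\|\le\sigma$ and $\mathbb E_t\|E_t\|\le h$.

### 3.2 Complexity analysis

Define
$$a_t=\|d_t\|_A^2,\qquad y_t=d_t/a_t,\qquad w_t=a_t\|y_t\|^2,$$
with $y_0=0$. Let $m_t=\|\xi_t\|+2R\|E_t\|$, $m_{-1}=0$ and $\delta_t=m_t+m_{t-1}$. In the next lemma we rescale $\theta$ and $J$ so that $\mu=1$ and $2\epsilon=1$. Then $R=\sqrt{f_0}$ and $w_t\le1$. We write $\operatorname{dist}_A$ for distance in $\|\cdot\|_A$.

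**Lemma 3.2 (One inexact step).** Suppose that the previous step, if any, was unconstrained, and that
$$1<f_t\le f_0,\qquad \|d_t\|\le2R,\qquad f_t\|y_t\|^2\le4,\qquad \delta_t\le c/\sqrt\kappa$$
for a sufficiently small $c$. Then $d_{t+1}$ is the unconstrained minimizer, $\|d_{t+1}\|\le2R$, and
$$\gamma_t:=\sqrt{f_t}\,\Big\|y_{t+1}-y_t-\frac{r_t}{\|r_t\|^2}\Big\|\le C\delta_t(1+\kappa w_t),\tag{6}$$
$$a_{t+1}\asymp\frac{\|r_t\|^4}{\operatorname{dist}_A(r_t,\mathbb Rd_t)^2}\ge\frac{\|r_t\|^2}{\kappa}.\tag{7}$$

The amplification $\kappa w_t$ in (6) is large only after a step that made much progress. Its sum over the whole run is therefore $\kappa$ times a logarithm, and no further power of $\kappa$ is lost.

**Theorem 3.3 (Accelerated rate of DR-SOPO).** Let $0<\epsilon<\Delta_J$ and $\Lambda=1+\log(\Delta_J/\epsilon)$. There are absolute constants $c,C$ such that, if Assumption 3.1 holds with
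$$\sigma+hR\le\frac{c\sqrt{\mu\epsilon}}{\kappa\Lambda},$$
then $T_\epsilon\le C\sqrt\kappa\,\Lambda$ with probability at least $7/8$.

**Corollary 3.4 (Sufficient batch sizes).** Suppose that the single-trajectory estimators in dimension $n\ge3$ are unbiased, with variances at most $G_g^2$ and $G_H^2$. The conclusion of Theorem 3.3 holds when
$$|\mathcal M_g|\ge C\,\frac{\kappa^2\Lambda^2G_g^2}{\mu\epsilon},\qquad |\mathcal M_H|\ge C\,\frac{\kappa^2\Lambda^2G_H^2\log n}{\mu^2}\cdot\frac{\Delta_J}{\epsilon}.$$

*Proof.* We may take $\sigma^2=G_g^2/|\mathcal M_g|$. The matrix variance bound in [1, Appendix B.3] allows $h^2=22G_H^2\log n/|\mathcal M_H|$. ∎

**Remark 3.5.** Bias is allowed, so the theorem also applies to an objective with an $M$-Lipschitz Hessian near a nondegenerate minimizer. Take $J$ to be its quadratic Taylor model there, and add $MR^2/2$ to $\sigma$ and $MR$ to $h$.

## 4 Loss of Acceleration above the Threshold

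### 4.1 The instance

Let $\kappa$ be large, and scale so that $\mu=1$ and $\epsilon=1/8$. Take
$$A=\operatorname{diag}(1,3,\kappa),\qquad r_0=(1,1,\sqrt2/\kappa).\tag{8}$$
Then $\Delta_J\le6\epsilon$, and $T_\epsilon$ is the first time that $f_t\le1/4$. With exact data, the method terminates within three steps.

To cover Section 5 as well, let $H_t=H=A+\lambda I$ with $0\le\lambda\le\kappa^{-1/2}$. From now on we use the metric $H$ and set
$$a_t=\|d_t\|_H^2,\qquad y_t=\frac{d_t}{a_t},\qquad X_t=\|y_t\|,\qquad w(v)=\frac{\|v\|^2}{\|v\|_H^2},\qquad w_t=w(d_t).$$
Since $a_tX_t^2=w_t\le1$, the progress of a step is limited by
$$a_t\le X_t^{-2}.\tag{9}$$
The aim of the construction is to make $X_t$ large.

Write $u_t=(\bar u_t,u_t^{(3)})$ with $\bar u_t\in\mathbb R^2$, and put $z_t=\log(|u_t^{(3)}|/\|\bar u_t\|)$. Call $u_t$ *balanced* if $\frac14\le\|\bar u_t\|^2\le2$ and $|z_t|\le1$. In that case
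$$\|u_t\|\asymp1,\qquad \beta_t:=\|u_t\|_H^2/\|u_t\|^4\asymp\kappa .$$

We will always have $\xi_0=0$ and $\|\xi_t\|\le\kappa^{-1/2}$. The first step is then $d_1=(\frac12+O(\kappa^{-1/2}))r_0$. Up to errors $O(\kappa^{-1/2})$, this gives
$$u_1=\big(\tfrac12,-\tfrac12,-\tfrac1{\sqrt2}\big),\qquad z_1=0,\qquad f_1=\tfrac13,\qquad X_1^2=w_1=\tfrac12.\tag{10}$$

### 4.2 Complexity analysis

The first lemma shows that a discrepancy along the momentum is amplified by a factor of order $\kappa$.

**Lemma 4.1 (Amplification).** There are absolute constants $c_*,c_1,C_1>0$ with the following property. Suppose that $u_t$ is balanced, $X_t\ge\frac12$, and $\eta_t=\ell y_t/X_t$, where $\ell\ge0$ and $\ell\max\{\sqrt\kappa,X_t\}\le c_*$. Then
$$X_t+\ell(c_1\kappa w_t-C_1X_t^2)\le X_{t+1}\le X_t+C_1(1+\kappa\ell),\tag{11}$$
$$\max\{w_t,w_{t+1}\}\ge\tfrac1{16},\qquad \langle y_t,y_{t+1}\rangle\ge0,\qquad \frac1{a_{t+1}}\ge\frac12\Big(\beta_t-\frac1{a_t}\Big).\tag{12}$$

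By (2), a gradient error enters the next iteration with the opposite sign. This does not undo its effect.

**Lemma 4.2 (No recovery).** There is an absolute constant $0<c_0\le\min\{1,\,c_*^2,\,c_1/(1024C_1)\}$ such that the following holds for large $\kappa$. In Lemma 4.1, suppose also that
$$w_t\ge\tfrac1{16},\qquad X_t^2\le c_0\kappa,\qquad \ell^2\le c_0/\kappa,\qquad \eta_{t+1}=-\eta_t,$$
and that $u_{t+1}$ is balanced. Then $X_{t+2}\ge X_{t+1}$ and $w_{t+2}\ge\frac1{16}$.

Finally, the gradients stay balanced for as long as the method makes little progress.

**Lemma 4.3 (Persistence of balance).** There is an absolute constant $c_2>0$ such that the following holds for large $\kappa$. Suppose that $u_1,\dots,u_k$ are balanced, that $0<f_t-f_{t+1}\le2a_{t+1}$ for $1\le t\le k$, and that
$$\sum_{t=1}^k\big(a_{t+1}+\|\eta_{t+1}\|^2+|\langle\eta_{t+1},u_t\rangle|\big)\le c_2.\tag{13}$$
Then $u_{k+1}$ is balanced and $f_{k+1}\ge0.3$.

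We state the resulting lower bounds in the original units.

**Theorem 4.4 (Lower bounds for DR-SOPO).** There are absolute constants $c,C$ such that, for all $\kappa\ge C$ and $\mu,\epsilon>0$, the following hold on the rescaled instance (8) with exact Hessians.

1. Some deterministic gradient oracle with error at most $C\sqrt{\mu\epsilon}/\kappa$ gives $T_\epsilon\ge c\kappa$.
2. Some unbiased gradient oracle with variance at most $C\mu\epsilon\log^2\kappa/\kappa^2$ gives $T_\epsilon\ge c\kappa$ with probability at least $7/8$.
3. A single gradient error of size at most $C\sqrt{\mu\epsilon/\kappa}$, with all other gradients exact, gives $T_\epsilon\ge c\kappa$.

The law of each oracle depends only on the query point.

**Corollary 4.5 (Insufficient batch sizes).** For every $\kappa\ge C$ and $m\ge1$, there is a one-step policy optimization problem with bounded costs and bounded scores that has the following properties. Its objective is a rescaling of (8) on a large ball. Its single-trajectory gradient estimator has variance at most $G_g^2$ everywhere, where
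$$m=c\,\frac{\kappa^2G_g^2}{\mu\epsilon\log^2\kappa}.$$
DR-SOPO with the estimators of [1], $|\mathcal M_g|=m$ and any $|\mathcal M_H|$ has $T_\epsilon\ge c\kappa$ with probability at least $7/8$.

Thus the factor $\kappa^2$ in the gradient batch of Corollary 3.4 is optimal up to logarithms.

**Remark 4.6.** The order $\kappa$ is the largest possible for small bounded errors. Take $\mu=1$, exact Hessians and $\|\xi_t\|\le\frac18\sqrt{f_t/\kappa}$. Comparison with a gradient step gives $a_{t+1}\ge\|u_t\|^2/\kappa\ge f_t/(4\kappa)$. Hence $f_t-f_{t+1}\ge a_{t+1}-2\|\xi_t\|\sqrt{a_{t+1}}\ge f_t/(8\kappa)$.

## 5 The Radius-free Implementation

The practical algorithm of [1] replaces the trust region by a quadratic penalty on the step. A penalty $\frac\lambda2\|d\|^2$ amounts to using $H_t=A+\lambda I$. For a full Newton step with $\lambda\le\mu$ this is harmless, since the error contracts by the factor $\lambda/(\mu+\lambda)$. The planar step behaves differently.

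**Theorem 5.1 (Lower bound for a fixed multiplier).** There are absolute constants $c,C$ such that the following holds for $\kappa\ge C$. Run (1) on the rescaled instance (8), with exact gradients and $H_t=A+\lambda I$, where
$$C\mu\,\frac{\log\kappa}{\kappa}\le\lambda\le\frac{c\mu}{\sqrt\kappa}.$$
Then $T_\epsilon\ge c\kappa$.

By Theorem 3.3, a multiplier $\lambda\le c\mu/\kappa$ preserves acceleration on every instance with $\Delta_J\le6\epsilon$. In that regime, the Hessian tolerance of Theorem 3.3 is therefore sharp up to $\log\kappa$.

## 6 Discussion

For a constant-factor reduction of the gap, the worst-case iteration count of DR-SOPO jumps from $O(\sqrt\kappa)$ to $\Omega(\kappa)$ when the gradient error crosses $\Theta(\sqrt{\mu\epsilon}/\kappa)$. The cause is the entry $\langle g_t,d_t\rangle$ of the subproblem. It vanishes with exact data, and the method stores its response to this entry as momentum.

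These are local, worst-case results, and we report no experiments. The unbiased noise in Theorem 4.4(2) is skewed and depends on the query point. For bounded symmetric noise, giving the error in part 3 a random sign shows a complete loss of acceleration, with probability $1/2$, at the larger level $\sqrt{\mu\epsilon/\kappa}$. We do not know the threshold for Gaussian noise, for unbiased Hessian noise, or for an adaptively chosen multiplier.

## A Detailed Proofs

### A.1 Proof of Lemma 2.1

The definition of $\omega$ gives $\langle p,Hd\rangle=0$. Thus $u/\|u\|^2=p-\omega\hat y$ is an $H$-orthogonal decomposition, which proves (3).

Since $\langle u,p\rangle=1+\omega\varphi\ne0$, the vectors $d,p$ form an $H$-orthogonal basis of the search plane. Minimizing along each gives
$$s=\varphi d+\frac{1+\omega\varphi}{\|p\|_H^2}\,p,$$
and (4) follows. For (5), use $H_{t-1}d_t=u_{t-1}-u_t+\eta_t$ together with the identities $\langle u_t,d_t\rangle=\langle\eta_t,d_t\rangle$ and $\langle u_t,u_{t-1}\rangle=\langle\eta_t,u_{t-1}\rangle$, which follow from (2). ∎

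### A.2 Proof of Lemma 3.2

We drop the index $t$. When $t=0$, all terms involving $d$ are absent.

Both $H_t$ and $H_{t-1}$ lie between $(1-\delta)A$ and $(1+\delta)A$, so $\hat y=(1+O(\delta))y$. The vectors $\xi$, $\eta$ and $(H_t-H_{t-1})d$ have norm at most $\delta$, and $\|u\|\asymp\|r\|\ge\sqrt f>1$. The unconstrained minimizer satisfies $\|s\|_H\le\|u\|_{H^{-1}}$. Hence $\|s\|\le\|s\|_A\le2\sqrt f\le2R$, so $s$ is feasible.

By (2), $\|u_{t-1}\|\le\|H_{t-1}d\|\le C\sqrt{\kappa a}$. Therefore $\|u_{t-1}\|\|\hat y\|\le C\sqrt{\kappa w}$, and (5) gives
$$|\varphi|\le\delta\|\hat y\|,\qquad \sqrt f\,|\omega-1|\,\|\hat y\|\le C\delta(1+\sqrt{\kappa w})\le1.$$
Also $\big\|u/\|u\|^2-r/\|r\|^2\big\|=\|\xi\|/(\|u\|\|r\|)$. It follows that
$$\sqrt f\,\Big\|p-y-\frac r{\|r\|^2}\Big\|\le C\delta(1+\kappa w),\qquad \sqrt f\|p\|\le C,\qquad |\omega\varphi|\le C\delta.$$
By (3), $\|p\|_H^2\le C\kappa/f$, so $\rho\|\hat y\|^2\le C\kappa w/f$. Consequently
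$$\varphi^2\rho\le C\delta^2\kappa w,\qquad \sqrt f\,\|\varphi\rho\hat y\|\le C\delta\kappa w.$$
In particular, $N\in[\frac12,2]$ and $|N-1|\le C\delta(1+\kappa w)$. Substituting into (4) and using $y_{t+1}=(1+O(\delta))s/\|s\|_H^2$ proves (6).

By (3) and (4),
$$a_{t+1}\asymp\|p\|_H^{-2}\asymp\|u\|^4/\operatorname{dist}_A(u,\mathbb Rd)^2.$$
Since $|\langle u,d\rangle|\le\delta\|d\|$, this distance is at least $\|u\|-\delta\ge\frac12$. Replacing $u$ by $r$ changes it by at most $\sqrt\kappa\,\delta\le\frac14$. Together with $\operatorname{dist}_A(r,\mathbb Rd)^2\le\kappa\|r\|^2$, this proves (7). ∎

### A.3 Proof of Theorem 3.3

Normalize $\mu=2\epsilon=1$, so that $\Lambda=1+\log f_0$.

**Step 1: a nearly conserved quantity.** Put
$$K_t=f_t\|y_t\|^2-\langle e_t,y_t\rangle,\qquad \chi_t=\langle r_t,y_t\rangle,\qquad b_t=\frac{f_t}{\|r_t\|^2}\le1,\qquad \vartheta_t=1-\frac{f_{t+1}}{f_t}.$$
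Along exact CG one has $K_t=0$, a consequence of the classical identities in [3]. Since $\|e_t\|\le\sqrt{f_t}$, the bound $|K_t|\le1$ implies $f_t\|y_t\|^2\le4$.

Write $y_{t+1}=p_t^\circ+v_t$ with $p_t^\circ=y_t+r_t/\|r_t\|^2$. Using $e_{t+1}=e_t-a_{t+1}y_{t+1}$ and $\langle r_t,y_{t+1}\rangle=1+\chi_{t+1}$, direct expansion gives
$$f_t\|p_t^\circ\|^2=f_t\|y_t\|^2+b_t(1+2\chi_t),\qquad f_t-f_{t+1}=a_{t+1}(1+2\chi_{t+1}),\tag{14}$$
$$K_{t+1}-K_t=2b_t\chi_t-2w_{t+1}\chi_{t+1}+f_t\big(2\langle p_t^\circ,v_t\rangle+\|v_t\|^2\big)-\langle e_t,v_t\rangle .$$
If $|K_t|\le1$ and $\gamma_t\le1$, then $\sqrt{f_t}\|p_t^\circ\|\le3$, and so
$$f_t\|y_{t+1}\|^2\le16,\qquad |K_{t+1}-K_t|\le2|\chi_t|+2|\chi_{t+1}|+8\gamma_t.\tag{15}$$

**Step 2: a good event.** Define
$$\bar w_t=\min\Big\{1,\frac{\|r_t\|^4}{f_t\operatorname{dist}_A(r_t,\mathbb Rd_t)^2}\Big\},\qquad W_t=\sum_{j=0}^t\bar w_j,$$
with $\bar w_{-1}=0$, and with $\bar w_t=1$ if the denominator vanishes. These quantities are determined before the sampling at iteration $t$. For constants $C_W,C_T$ fixed below, let $T=\lceil C_T\sqrt\kappa\Lambda\rceil$ and
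$$\Xi=\sum_{t<T}\mathbf 1\{f_t\le f_0,\ W_t\le C_W\Lambda\}\;m_t\big(\sqrt\kappa+\kappa\bar w_t+\kappa\bar w_{t-1}\big).$$
Then $\mathbb E\,\Xi\le(\sigma+2hR)(\sqrt\kappa\,T+2C_W\kappa\Lambda)$. Fix a small absolute constant $c'$. If the constant $c$ in the theorem is small enough, Markov's inequality gives $\Xi\le c'$ with probability at least $7/8$. We work on this event and suppose, for a contradiction, that $f_t>1$ for all $t\le T$.

**Step 3: induction.** We claim that for every $t<T$, Lemma 3.2 applies and
$$f_t\|y_{t+1}\|^2\le16,\qquad |\chi_{t+1}|\le4\delta_t\le\tfrac14,\qquad f_t-f_{t+1}\ge\tfrac12a_{t+1},\qquad |K_{t+1}|\le1.\tag{16}$$
Suppose this holds for all $t<k$, where $k<T$. By (7) and (16),
$$w_{t+1}\le C\bar w_t,\qquad \bar w_t\le C\vartheta_t\qquad(t<k).$$
Since $\sum_{t<k}\vartheta_t\le\log(f_0/f_k)\le\Lambda$, we have $W_k\le C_W\Lambda$ for an absolute constant $C_W$. The indicators in $\Xi$ therefore equal one up to time $k$, and
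$$\sum_{t\le k}\delta_t(\sqrt\kappa+\kappa w_t)\le C\,\Xi\le Cc'.$$
For small $c'$, Lemma 3.2 applies at time $k$, and $\sum_{t\le k}\gamma_t\le Cc'\le1$.

The first bound in (16) now follows from (15). The second follows from $r_{k+1}=\tilde u_{k+1}-\xi_k+E_kd_{k+1}$ and (2), which give $|\chi_{k+1}|\le m_k\|y_{k+1}\|\le4\delta_k$. The third follows from (14). Summing (15) from $K_0=\chi_0=0$ gives the fourth.

**Step 4: counting iterations.** Let $x_t=f_t\|y_t\|^2\le4$. By (14) and (16),
$$x_{t+1}=(1-\vartheta_t)f_t\|y_{t+1}\|^2\ge x_t+\tfrac12b_t-6\gamma_t-16\vartheta_t .$$
Hence $\sum_{t<T}b_t\le C\Lambda$. By (7) and (16), $1/b_t\le C\kappa\vartheta_t$, so $\sum_{t<T}1/b_t\le C\kappa\Lambda$. The Cauchy–Schwarz inequality gives $T^2\le C\kappa\Lambda^2$, where $C$ does not depend on $C_T$. This is a contradiction for large $C_T$. ∎

### A.4 Proof of Lemma 4.1

Here $\hat y=y_t$, and we drop the index $t$. Formula (4) can be written as
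$$y_{t+1}=\Omega y+\Theta\frac u{\|u\|^2},\qquad \Omega=\frac{(1+\omega\varphi)\omega+\varphi\rho}N,\qquad \Theta=\frac{1+\omega\varphi}N,$$
where
$$N(\Omega-1)=\varphi\rho(1-\varphi)-(1+\omega\varphi)(1-\omega+\omega\varphi).\tag{17}$$
By (2), $\langle u_{t-1},y\rangle=1$. Hence (5) and $X\ge\frac12$ give
$$\varphi=\ell X,\qquad 1-\omega=\frac{\ell/X+\ell^2}{\|u\|^2}\in[0,C\varphi].$$
By (3), $\rho=w\beta/X^2-\omega^2\ge0$, so $\varphi^2\rho\le C\kappa\ell^2$. For small $c_*$ we get $\omega\in[\frac12,1]$ and $N\in[1,2]$. Thus $\Omega,\Theta>0$ and
$$\varphi(\rho/4-C)\le\Omega-1\le\varphi\rho .$$
Since $\langle u,y\rangle=\varphi\ge0$, we have $\Omega X\le X_{t+1}\le\Omega X+C$ and $\langle y,y_{t+1}\rangle\ge0$. As $\beta\asymp\kappa$, this proves (11). The last bound in (12) follows from $1/a_{t+1}=\|p\|_H^2/N$ and (3).

It remains to prove the first bound in (12). The relation $\langle p,Hy\rangle=0$ implies $H_{33}|y^{(3)}p^{(3)}|\le4\|y\|\|p\|$. So some $v\in\{y,p\}$ has $H_{33}(v^{(3)})^2\le4\|v\|^2$, and therefore
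$$\max\{w(y),w(p)\}\ge\tfrac18.\tag{18}$$
Because $\langle p,y\rangle\ge0$, formula (4) gives $\|y_{t+1}\|\ge\Theta\|p\|$. Thus $w_{t+1}\ge N\Theta^2w(p)\ge w(p)/2$. ∎

### A.5 Proof of Lemma 4.2

Let $c_0$ be small and $\kappa\ge1/c_0$. By (11) and (12), and since $1/a_t\le16c_0\kappa$,
$$X_{t+1}^2\le Cc_0\kappa,\qquad a_{t+1}\le C/\kappa,\qquad w_{t+1}\le Cc_0<\tfrac18.$$

Now let $\varphi,\omega,p,\rho,N,\Omega,\Theta$ refer to iteration $t+1$. The vector $\eta_t$ is parallel to $d_t$, which is orthogonal to both $\tilde u_t$ and $\tilde u_{t+1}$. Hence $\langle\eta_{t+1},u_{t+1}\rangle=\ell^2$ and $\langle\eta_{t+1},u_t\rangle=-\ell^2$. By (5) and (12),
$$\omega=1,\qquad \varphi=-\ell\langle y_t,y_{t+1}\rangle/X_t\in[-Cc_0,0].$$

Inequality (18) used only conjugacy, so here it gives $w(p)\ge\frac18$. Also
$$\|p\|^2=X_{t+1}^2+\frac{1+2\varphi}{\|u_{t+1}\|^2}\in[X_{t+1}^2,\ Cc_0\kappa].$$
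Therefore $\rho\le8a_{t+1}\|p\|^2\le Cc_0$, and $N,\Omega,\Theta$ all equal $1+O(c_0)$. By (17),
$$N(\Omega-1)=|\varphi|\big(1+\varphi-\rho(1-\varphi)\big)\ge0 .$$
It follows that
$$X_{t+2}^2=\Omega^2X_{t+1}^2+\frac{\Theta(\Theta+2\Omega\varphi)}{\|u_{t+1}\|^2}\ge X_{t+1}^2.$$
Finally, (4) gives $X_{t+2}\ge(1-2|\varphi|)\|p\|/N$. So $w_{t+2}\ge(1-2|\varphi|)^2w(p)/N\ge\frac1{16}$. ∎

### A.6 Proof of Lemma 4.3

By (10) and (13), $|f_{k+1}-\frac13|\le2c_2+O(\kappa^{-1/2})$. For small $c_2$ and large $\kappa$, this gives $f_{k+1}\in[0.32,0.34]$. The first two coordinates of $r_{k+1}$ satisfy $\|\bar r_{k+1}\|^2\le3f_{k+1}$, so $\|\bar u_{k+1}\|^2\le2$.

By (2),
$$u_t^{(3)}u_{t+1}^{(3)}=-\langle\bar u_t,\bar u_{t+1}\rangle+\langle\eta_{t+1},u_t\rangle.\tag{19}$$
Taking $t=k$ shows that $|u_{k+1}^{(3)}|\le C$. Hence $\|\bar r_{k+1}\|^2\ge f_{k+1}-C/\kappa$, and so $\|\bar u_{k+1}\|^2\ge\frac14$.

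From $u_{t+1}-u_t=-Hd_{t+1}+\eta_{t+1}$ we get $\|\bar u_{t+1}-\bar u_t\|^2\le8a_{t+1}+2\|\eta_{t+1}\|^2$. The cosine of the angle between $\bar u_t$ and $\bar u_{t+1}$ is therefore $1-O(a_{t+1}+\|\eta_{t+1}\|^2)$. Dividing (19) by $\|\bar u_t\|\|\bar u_{t+1}\|$ and taking logarithms of absolute values gives
$$|z_t+z_{t+1}|\le C\big(a_{t+1}+\|\eta_{t+1}\|^2+|\langle\eta_{t+1},u_t\rangle|\big).$$
Summing yields $|z_{k+1}|\le|z_1|+Cc_2\le1$. ∎

### A.7 Proof of Theorem 4.4

Take $\lambda=0$ and numbers $\ell_j\in[0,\sqrt{c_0/\kappa}]$. Define
$$\xi_t=\begin{cases}\ell_j\,y_t/X_t&\text{if }t=2j-1\text{ and }X_t^2\le c_0\kappa,\\0&\text{otherwise.}\end{cases}$$
Suppose that $u_1,\dots,u_k$ are balanced. While $X_{2j-1}^2\le c_0\kappa$, Lemmas 4.1 and 4.2 apply alternately, starting from (10). They give
$$w_{2j-1}\ge\tfrac1{16},\qquad X_{2j+1}\ge X_{2j}\ge X_{2j-1}+c_1\kappa\ell_j/32$$
for all indices up to $k+1$. Afterwards $\eta_t=0$, and Lemma 4.1 with $\ell=0$ shows that $X_t$ is nondecreasing. Thus, for $t\in\{2j,2j+1\}$ with $t\le k+1$,
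$$X_t\ge c\min\{\kappa(\ell_1+\dots+\ell_j),\ \sqrt\kappa\}.\tag{20}$$
The same growth bound shows that the errors actually used have total norm $O(\kappa^{-1/2})$. By (9), $\|d_t\|\le1/X_t\le2<2R$, so the radius is inactive.

Moreover,
$$f_t-f_{t+1}=a_{t+1}\big(1-2\langle\xi_t,y_{t+1}\rangle\big),$$
and $|\langle\xi_t,y_{t+1}\rangle|\le Cc_0\le\frac14$, as in A.5. So $0<f_t-f_{t+1}\le2a_{t+1}$. By (9) and (20), the left side of (13) is at most
$$C\sum_{j\le k}\frac1{\kappa^2(\ell_1+\dots+\ell_j)^2}+\frac{Ck}\kappa+\frac C{\sqrt\kappa}.\tag{21}$$
If (21) is at most $c_2$ for all $k\le c\kappa$, then Lemma 4.3 and induction give $f_t\ge0.3$ for all $t\le c\kappa$. Each of the following choices achieves this, for a large constant $B$, a small constant $c$ and large $\kappa$.

*Part 1.* Take $\ell_j=B/\kappa$. The sum in (21) is at most $2/B^2$.

*Part 3.* Take $\ell_1=\sqrt{c_0/\kappa}$ and $\ell_j=0$ for $j>1$. The sum is $k/(c_0\kappa)$.

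*Part 2.* Take $\ell_j=\frac B\kappa\sqrt{\log\kappa/j}$. Then $\ell_1+\dots+\ell_j\ge\frac B\kappa\sqrt{j\log\kappa}$, so the sum is again at most $2/B^2$. In addition,
$$\sigma^2:=8\sum_{t\le c\kappa}\|\xi_t\|^2\le\frac{16B^2\log^2\kappa}{\kappa^2}.$$

In all three cases $f_t$ decreases strictly, so the points $\theta_t$ with $t\le c\kappa$ are distinct. We may therefore attach the error $\xi_t$ to the point $\theta_t$, and use zero error elsewhere. This proves parts 1 and 3.

For part 2, let $q_t=\|\xi_t\|^2/\sigma^2$. At a point $\theta_t$ with $q_t>0$, let the error be $\xi_t$ with probability $1-q_t$, and $(1-1/q_t)\xi_t$ with probability $q_t$. Its mean is zero and its variance is at most $\|\xi_t\|^2/q_t=\sigma^2$. The method follows the deterministic trajectory with probability at least $1-\sum_tq_t=\frac78$. ∎

### A.8 Proof of Corollary 4.5

Use $\theta_t,\xi_t,q_t,\sigma$ from part 2, and let $\mathcal T=\{t:q_t>0\}$. For each $t\in\mathcal T$, multiply $-\langle\xi_t,\theta-\theta_t\rangle$ by a smooth cutoff around $\theta_t$ to obtain a function $\psi_t$ with $\|\nabla\psi_t\|\le C\|\xi_t\|$. Choose the supports to be disjoint and to avoid the other iterates.

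The initial state $s$ equals $t\in\mathcal T$ with probability $q_t/m$, and equals $0$ otherwise. Let $\tilde J$ be smooth, compactly supported and equal to $J$ on a large ball. Put
$$F_s=\tilde J+\sum_{t\in\mathcal T}\Big(1-\frac m{q_t}\mathbf 1\{s=t\}\Big)\psi_t .$$
There are two actions $a=\pm1$, with cost $a$. For small $\alpha>0$, the policy is
$$\pi_\theta(a\mid s)=\tfrac12\big(1+a\alpha F_s(\theta)\big).$$
The expected cost is $\alpha\tilde J$, so $\mu=\alpha$ and $\epsilon=\alpha/8$. The gradient and Hessian estimators of [1] are
$$g=\frac{\alpha\nabla F_s}{1+a\alpha F_s},\qquad H=\frac{\alpha\nabla^2F_s}{1+a\alpha F_s}.$$
For small $\alpha$, the variance of $g$ is at most $C\alpha^2m\sigma^2\le Cm\mu\epsilon\log^2\kappa/\kappa^2$ everywhere.

With probability at least $7/8$, for every $t\in\mathcal T$ the gradient batch of iteration $t$ avoids the state $t$. On this event, as $\alpha\to0$, the batch estimates divided by $\alpha$ converge to $\nabla J-\xi_t$ and $A$. The convergence is uniform near $\theta_t$ and over the samples. The step (1) is invariant under this common scaling. It is also continuous along the reference trajectory, where $u_t$ and $d_t$ are linearly independent for $t\ge1$. That trajectory is finite and has $f_t\ge0.3>\frac14$, so the claim holds for all sufficiently small $\alpha$. ∎

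### A.9 Proof of Theorem 5.1

Now $\xi_t=0$ and $\eta_t=\lambda d_t$. Suppose that $u_1,\dots,u_k$ are balanced. As long as $X_t\ge\frac12$, Lemma 4.1 applies with $\ell=\lambda w_t/X_t$. For $Y_t=X_t^2$, it gives
$$Y_{t+1}\ge Y_t+2X_t(X_{t+1}-X_t)\ge Y_t+2\lambda w_t(c_1\kappa w_t-C_1Y_t).$$
Put $\Gamma=c_1\lambda\kappa/512$, so that $1\le\Gamma\le c_0\kappa/4$. Since $C_1c_0\le c_1/1024$, we have three bounds:

- If $Y_t\le c_0\kappa$ and $w_t\ge\frac1{16}$, then $Y_{t+1}\ge Y_t+3\Gamma$.
- If $Y_t\le c_0\kappa$ and $w_t<\frac1{16}$, then $Y_{t+1}\ge Y_t-\Gamma$.
- If $Y_t>c_0\kappa$, then $Y_{t+1}\ge c_0\kappa-\Gamma$.

The first case occurs at $t=1$. By (12), the second never occurs twice in a row. Hence
$$Y_{t+1}\ge\min\{\Gamma t,\ c_0\kappa-2\Gamma\}\qquad(1\le t\le k).$$
In particular, $X_t\ge\frac12$ throughout, and the radius is inactive.

We also have
$$f_t-f_{t+1}=a_{t+1}+\lambda\|d_{t+1}\|^2\in(0,2a_{t+1}],\qquad \|\eta_{t+1}\|^2\le\lambda^2a_{t+1},\qquad \langle\eta_{t+1},u_t\rangle=\lambda a_{t+1}.$$
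By (9), the left side of (13) is at most
$$C\Big(\frac{1+\log k}{\lambda\kappa}+\frac k\kappa\Big).$$
This is at most $c_2$ when $\lambda\ge C\log\kappa/\kappa$ and $k\le c\kappa$, for suitable constants. Lemma 4.3 and induction then give $f_t\ge0.3$ for all $t\le c\kappa$. ∎
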